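# Online Gradient Descent with Momentum under Transaction Costs: A Shorter Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An investor who rebalances a portfolio at every round pays a fee for every trade, and a useful guarantee must account for these fees. Vittori, Bernasconi de Luca, Trovò, and Restelli proved that Online Gradient Descent with Momentum (OGDM) has regret $O(\sqrt T)$ over $T$ rounds, fees included. Their proof passes to surrogate losses, converts back to the true ones, sums by parts, and estimates the remaining sums.

We give a direct proof in two steps. One triangle inequality, evaluated at two points, controls both the fee and the loss of a round. One telescoping sum then gives the theorem. The argument is self-contained and covers all the original parameter values. Its bound is never larger than the published one, and it is linear rather than quadratic in the momentum parameter.

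**CCS CONCEPTS:** Computing methodologies → Online learning settings.

**KEYWORDS:** Online Portfolio Optimization, Transaction Costs, Momentum, Potential Functions

## 1 INTRODUCTION

Frequent trading lets a portfolio react to the market, but the fees can consume what the reaction gains. Online Portfolio Optimization (OPO) studies this tension with no statistical model of prices. An algorithm is judged by its *total regret*: its shortfall in log-wealth against the best Constant Rebalanced Portfolio (CRP), plus the fees it pays.

Vittori et al. [9] introduced OGDM for this problem. Their main result [9, Theorem 1] is an explicit $O(\sqrt T)$ bound on its total regret, valid for general convex losses. Two features of the algorithm account for most of their proof. The momentum is handled by changing the loss functions, and the decreasing learning rate is handled by summation by parts.

In this paper, we provide: (i) a proof of the theorem that needs neither device; (ii) a smaller constant, obtained with no extra work; (iii) a comparison with the existing arguments. The algorithm is unchanged, so we refer to [9] for experiments.

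## 2 RELATED WORKS

Regret under proportional fees was studied by Blum and Kalai [5] and by Das et al. [6]. The closest work to ours is [9], which contains the only proof of the OGDM bound known to us. It builds on the analysis of Online Gradient Descent (OGD) by Zinkevich [11], from which we too take the expansion of the squared distance to the comparator. Andrew et al. [2, Proposition 1] observed that the switching costs of OGD are controlled by its learning rates, and we bound the fee of a round in the same way. Bernasconi de Luca [4] treated OGD without momentum in OPO with fees.

Related momentum methods have been analyzed through the inner product between the momentum and the displacement from the comparator. Reddi et al. [8] bound it by Young's inequality, Alacaoglu et al. [1] decompose the regret so that momentum terms telescope, and Yu and Zhao [10] use the three-point identity. We instead split off the momentum before squaring, so this inner product never appears. This is a familiar way to treat errors in inexact gradient methods; see, *e.g.*, Dixit et al. [7, Lemma 1].

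Finally, our second step is a potential argument in the style of Bansal and Gupta [3], whose potential for OGD is a scaled squared distance. We shift the squared distance by a constant, chosen so that no remainder is left to sum.

## 3 PROBLEM FORMULATION

We use the setting of [9] and write $\|\cdot\|$ for the Euclidean norm. Let $X\subset\mathbb R^M$ be a nonempty compact convex set of diameter $D$. At round $t\in\{1,\dots,T\}$ the learner plays $\mathbf x_t\in X$ and then observes a differentiable convex loss $f_t$. Let $G:=\sup_{t,\,\mathbf x\in X}\|\nabla f_t(\mathbf x)\|$, assumed finite.

In OPO, $X$ is the simplex $\Delta_{M-1}$ and $f_t(\mathbf x)=-\log\langle\mathbf x,\mathbf r_t\rangle$, where $\mathbf r_t$ is the vector of price relatives. The following assumption is needed only for the corollaries.

**Assumption 1.** *All the price relatives lie in an interval $[\epsilon_l,\epsilon_u]\subset(0,\infty)$.*

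**Regret on the Wealth.** Let $\mathbf x^*$ minimize $\sum_{t=1}^T f_t$ over $X$; in OPO this is the best CRP. We set
$$R_T:=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x^*)\big).$$

**Regret on the Costs.** For a transaction rate $\gamma\ge0$, the costs and the total regret are
$$C_T:=\gamma\sum_{t=1}^{T-1}\|\mathbf x_{t+1}-\mathbf x_t\|_1,\qquad R_T^C:=R_T+C_T .$$

## 4 OGDM FOR PORTFOLIO OPTIMIZATION

This section recalls the algorithm, proves the bound, and compares the proof with the earlier ones.

### 4.1 OGD with Momentum

Start from any $\mathbf x_0,\mathbf x_1\in X$, for instance with both equal to the uniform portfolio. With $\mathbf g_t:=\nabla f_t(\mathbf x_t)$, OGDM plays
$$\mathbf x_{t+1}=\Pi_X\Big(\mathbf x_t-\eta_t\mathbf g_t-\frac{\lambda_t}{2}(\mathbf x_t-\mathbf x_{t-1})\Big),\tag{1}$$
where $\Pi_X$ is the Euclidean projection onto $X$. We use one standard property of the projection:
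$$\|\Pi_X(\mathbf y)-\mathbf z\|\le\|\mathbf y-\mathbf z\|\qquad\text{for all }\mathbf y\in\mathbb R^M,\ \mathbf z\in X.\tag{2}$$
Indeed, $\mathbf p=\Pi_X(\mathbf y)$ is the point of the segment $[\mathbf p,\mathbf z]$ nearest to $\mathbf y$, so $\langle\mathbf y-\mathbf p,\mathbf p-\mathbf z\rangle\ge0$. Expanding $\|(\mathbf y-\mathbf p)+(\mathbf p-\mathbf z)\|^2$ gives (2).

### 4.2 Regret Analysis

**Theorem 1.** *Let $\eta_t=K_\eta/\sqrt t$ and $\lambda_t=K_\lambda/t$, with $K_\eta>0$ and $K_\lambda\ge0$, and let $\tilde G:=G+\frac{DK_\lambda}{2K_\eta}$. For every $T\ge1$, OGDM satisfies*
$$R_T^C\le\left[\frac{D^2}{K_\eta}\Big(\frac12+K_\lambda\Big)+K_\eta\Big(2\gamma\sqrt M\,\tilde G+G^2\Big)\right]\sqrt T.\tag{3}$$

Replacing $G^2$ by $\tilde G^2\ge G^2$ gives exactly the bound of [9, Theorem 1].

*Proof.* Let $d_t:=\|\mathbf x_t-\mathbf x^*\|\le D$ and $\rho_t:=f_t(\mathbf x_t)-f_t(\mathbf x^*)+\gamma\|\mathbf x_{t+1}-\mathbf x_t\|_1$, so that $R_T^C\le\sum_{t=1}^T\rho_t$.

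*One round.* The momentum term in (1) has length at most $\lambda_tD/2$. By (2) and the triangle inequality, every $\mathbf z\in X$ satisfies
$$\|\mathbf x_{t+1}-\mathbf z\|\le\|\mathbf x_t-\eta_t\mathbf g_t-\mathbf z\|+\lambda_tD/2.\tag{4}$$
At $\mathbf z=\mathbf x_t$, this gives $\|\mathbf x_{t+1}-\mathbf x_t\|_1\le\sqrt M(\eta_tG+\lambda_tD/2)\le\sqrt M\eta_t\tilde G$. At $\mathbf z=\mathbf x^*$, using $a^2\le b^2+2a(a-b)$ with $a=d_{t+1}\le D$, and then the convexity of $f_t$, it gives
$$\begin{aligned}
d_{t+1}^2&\le\|\mathbf x_t-\eta_t\mathbf g_t-\mathbf x^*\|^2+\lambda_tD^2\\
&\le d_t^2-2\eta_t\big(f_t(\mathbf x_t)-f_t(\mathbf x^*)\big)+\eta_t^2G^2+\lambda_tD^2 .
\end{aligned}$$
Together, the two bounds yield
$$2\eta_t\rho_t\le d_t^2-d_{t+1}^2+\frac ct,\qquad c:=K_\lambda D^2+K_\eta^2\big(2\gamma\sqrt M\,\tilde G+G^2\big).\tag{5}$$

*All rounds.* Let $H_t:=D^2+2c-d_t^2$, so that $0\le c\le H_t/2$. Multiply (5) by $\sqrt t$ and use $\sqrt t-\frac1{2\sqrt t}\ge\sqrt{t-1}$, which follows by squaring:
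$$2K_\eta\rho_t\le\sqrt t\,(H_{t+1}-H_t)+\frac{H_t}{2\sqrt t}\le\sqrt t\,H_{t+1}-\sqrt{t-1}\,H_t .\tag{6}$$
Summing over $t$ gives $2K_\eta R_T^C\le\sqrt T\,H_{T+1}\le(D^2+2c)\sqrt T$, which is (3). □

We now specialize to portfolios and write $\kappa:=\epsilon_u/\epsilon_l$. The simplex has $D\le\sqrt2$. Since $\nabla f_t(\mathbf x)=-\mathbf r_t/\langle\mathbf x,\mathbf r_t\rangle$, Assumption 1 gives $G\le\kappa\sqrt M$. Substituting in (3), we obtain:

**Corollary 1.** *Under Assumption 1, with the parameters of Theorem 1,*
$$R_T^C\le\left[\frac{1+2K_\lambda}{K_\eta}+K_\eta M\kappa(\kappa+2\gamma)+\gamma K_\lambda\sqrt{2M}\right]\sqrt T .$$

Each of the three terms is at most its counterpart in [9, Corollary 1]. Minimizing over the two parameters recovers [9, Corollary 2]:

**Corollary 2.** *Under Assumption 1, the choice $K_\lambda=0$ and $K_\eta=[M\kappa(\kappa+2\gamma)]^{-1/2}$ gives $R_T^C\le2\sqrt{M\kappa(\kappa+2\gamma)T}$.*

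### 4.3 Discussion on the Proof

Our proof shares property (2), convexity, and the expansion of a square with that of [9]. Table 1 lists the differences.

**Table 1: Steps in the two proofs.**

| | Vittori et al. [9] | This paper |
|---|---|---|
| Momentum | Surrogate losses, with their convexity and gradient bound | Triangle inequality (4) |
| Return to the true losses | Two quadratic corrections per round | Not needed |
| Decreasing learning rate | Summation by parts | Absorbed in (6) |
| Sums to be bounded | Four | One, which telescopes exactly |

The first saving comes from using only the length of the momentum term. The proof therefore applies unchanged to momentum of the opposite sign, or to any perturbation of length at most $\lambda_tD/2$.

The second saving comes from the fact that the gradient, the momentum, and the fee each contribute a multiple of $1/t$ to (5). They merge into one constant $c$, which can be placed inside the potential. The scalar inequality used in (6) is the one behind the usual estimate $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Here a single application of it also pays for the change in the learning rate.

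Another proof could be assembled from known results: treat the momentum as a gradient error, apply Zinkevich's theorem [11] to the perturbed linear losses, bound the error, and add the fees as in [2]. Written out in full, that route still contains the summation by parts and the separate sums, and it gives $\tilde G^2$ in place of $G^2$. Likewise, with a decreasing learning rate, the unshifted potential of [3] leaves both the per-round errors and the increments of $1/\eta_t$ to be summed.

### 4.4 Discussion on the Total Regret Bounds

The bound (3) is smaller than the published one by $K_\eta(\tilde G^2-G^2)\sqrt T$. In particular, it has no term in $K_\lambda^2$.

The surrogate loss in [9] is $f_t(\mathbf x)+\frac{\beta_t}2\|\mathbf x-\mathbf x_{t-1}\|^2$ with $\beta_t=\lambda_t/\eta_t$. This corresponds to a momentum coefficient $\lambda_t$, whereas the algorithm uses $\lambda_t/2$. The mismatch is harmless: halving $\beta_t$ repairs it, and even improves the factor $\frac12+K_\lambda$ in the published bound to $\frac12+\frac{K_\lambda}2$. Neither this variant nor (3) dominates the other. For $D,K_\lambda>0$, the bound (3) is the smaller one exactly when $4GK_\eta+DK_\lambda>2D$.

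## 5 CONCLUSIONS

We proved the total regret bound of OGDM from one distance inequality and one telescoping sum, under the original hypotheses and with a constant no larger than the published one. Since the proof ignores the direction of the momentum, it cannot explain the advantage of OGDM over OGD observed in the experiments of [9]. Identifying market conditions under which that direction provably helps is a natural next step.
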